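# Minimax-Optimal Rollout Penalties in Generalization Bounds for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds can certify language models trained by reinforcement learning with verifiable rewards (RLVR), but they must be computed from finitely many sampled generations. With $m$ prompts, $n$ rollouts per prompt and a $C$-bit update, the bound of Zhu, Alur and Kang pays order $\sqrt{C/m}$ for the prompts and $\sqrt{C/(mn)}$ for the rollouts. We improve both terms. Our bound is computed from the empirical pass@$k$ curve, and it tracks the variance-adaptive betting bound of an oracle that knows every pass rate exactly. For a trained model, fixed confidence, $n\ge2$ and $C\lesssim m$, it falls short of the oracle by order

$$\frac1{\sqrt{mn}}+\frac{C}{mn\,\min\{n,\ \log(e+C/(\sqrt m+n))\}}.$$

We prove that this rate is minimax optimal among bounds computed from the model's rewards, for $n$ up to a constant fraction of $m$. Generic compression bounds applied to per-prompt averages, including the kl, empirical Bernstein and coin-betting bounds, lose at least order $\min\{\sqrt{C/(mn)},1/n\}$.

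## 1 Introduction

RLVR fine-tunes a large language model (LLM) against an automatic verifier. Zhu, Alur and Kang [1] showed that the resulting model can be certified on its own training prompts if its parameter update is short. Their main theorem subtracts two penalties from the observed accuracy. An *extrinsic* penalty accounts for the sampled prompts, and an *intrinsic* penalty accounts for the sampled generations. Both grow with the square root of the description length.

Known methods improve one penalty at the expense of the other. A trained model does not depend on the evaluation noise, so its mean training reward can be estimated at no description-length cost [2]. A bound that uses only this mean, however, cannot adapt to the variance across prompts. Betting bounds [3, 4] do adapt. When they are applied to per-prompt averages, they treat decoding noise as variation between prompts and charge the full description length for it.

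The natural target is therefore the betting bound evaluated at the *exact* pass rates. It depends on logarithms of quantities that are unobserved and may be close to zero. In this work, we determine how closely it can be approached with $n$ rollouts. The main idea is to place a polynomial between two neighboring logarithmic bets. The polynomial has an unbiased estimator, and moving from one bet to its neighbor costs little.

Our contributions are the following.

1. **A bound from the pass@$k$ curve.** We give an explicit bound that holds for all hypotheses simultaneously and matches the oracle up to the rate above (Theorem 1). A variant is strictly tighter than the main theorem of [1] on every sample (Corollary 1).
2. **A matching lower bound.** No valid certificate computed from the model's rewards has a smaller worst-case penalty, up to a universal constant (Theorem 2).
3. **A separation from existing bounds.** Treating per-prompt averages as generic bounded observations gives a worse rate, whichever inequality is used (Proposition 1).

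## 2 Preliminaries

This section fixes the sampling model (Section 2.1), recalls the bound we improve (Section 2.2), and defines the oracle (Section 2.3). The letter $K$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

### 2.1 RLVR and Pass Rates

We use the setting of [1]. The prompts $x_1,\dots,x_m$ are i.i.d. A hypothesis $h$ in a countable class $\mathcal H$ produces generations $g(x_i,\xi_{ij};h)$, $j\le n$, from independent Gumbel noise $\xi_{ij}$. They receive rewards $r_{ij}(h)$, with overall average $\hat R(h)$ and population mean $\mathcal R(h)$. We take the rewards to be binary; Section 3.2 reduces bounded rewards to this case.

The *pass rate* of $h$ on $x_i$ is $p_i=\mathbb E[r_{ij}(h)\mid x_i]$, and $\nu_h$ is the empirical distribution of $p_1,\dots,p_m$. Given the prompts, the counts $k_i=\sum_jr_{ij}(h)$ are independent $\mathrm{Bin}(n,p_i)$ variables. For $j\le n$, let

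$$f_j(k)=\binom{n-k}{j}\Big/\binom nj,\qquad \hat F_j=\frac1m\sum_{i=1}^mf_j(k_i),\qquad F_j=\int(1-p)^j\,d\nu_h .$$

Then $\hat F_j$ is conditionally unbiased for $F_j$, and $1-\hat F_j$ is the usual estimate of pass@$j$ [5].

### 2.2 Compression Bounds

Fix data-independent weights $P(h)>0$ with $\sum_hP(h)\le1$, and put

$$c=c(h)=\frac1m\log\frac{2}{\delta P(h)}.$$

For an injective encoding with lengths $C(h)\ge2$, one may take $P(h)=2^{-C(h)}C(h)^{-2}$. With this choice, Theorem 1 of [1] states that with probability at least $1-\delta$, every $h$ satisfies

$$\mathcal R(h)\ \ge\ \hat R(h)-\sqrt{\frac c2}-\sqrt{\frac{c}{2n}}.\tag{1}$$

### 2.3 Betting Bounds

For a distribution $\nu$ on $[0,1]$, define

$$\Lambda_c(\nu)=\sup_{a>0}\Big\{\exp\Big(\int\log(a+p)\,d\nu(p)-c\Big)-a\Big\}.$$

This is the lower confidence limit obtained by choosing the best constant bet in hindsight [3]. If $\nu$ is the empirical distribution of $m$ i.i.d. variables in $[0,1]$ with mean $R$, then

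$$\mathbb P[\Lambda_c(\nu)>R]\le e^{-mc}.\tag{2}$$

Inequality (2), with no prefactor, is due to Ming et al. [4]. If $\nu$ has mean $\bar p$ and variance $\mathrm{Var}(\nu)$, the usual relaxations give

$$\Lambda_c(\nu)\ \ge\ \bar p-\min\Big\{\sqrt{c/2},\ \sqrt{2c\,\mathrm{Var}(\nu)}+c\bar p\Big\}.\tag{3}$$

Appendix A includes proofs of both facts. We call $\Lambda_c(\nu_h)$ the *oracle bound*, since $\nu_h$ is not observed.

## 3 Generalization Bounds from the Pass@$k$ Curve

We first construct the bound and state our main result (Section 3.1). We then cover general rewards and compare with (1) sample by sample (Section 3.2).

### 3.1 Matching the Oracle with Finitely Many Rollouts

**Notation and setup.** We use a second set of weights $Q(h)\ge0$ with $\sum_hQ(h)\le1$. These may depend on the prompts and on everything that happened in training, but not on the evaluation noise. Put

$$\kappa=\kappa(h)=\frac1m\log\frac{16}{\delta Q(h)},\qquad \sigma=\sqrt{\frac\kappa n}.$$

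This adds no assumption, because $Q=P$ is allowed. A model trained before the evaluation rollouts are drawn can be given $Q(h)=1$, so that $\kappa=\log(16/\delta)/m$. The average of these two choices covers every hypothesis and still favors the trained one.

**Polynomial bets.** For $a>0$ and $t\in[0,1]$, write $\gamma=1/(1+a)$. For $1\le d\le n-1$, define

$$\hat\Psi_d(a,t)=(a+t)\sum_{j=1}^d\frac{\gamma^j}{j}\big((1-t)^j-\hat F_j\big)+\frac{\gamma^d}{d+1}\big((1-t)^{d+1}-\hat F_{d+1}\big).$$

This estimates a truncated series for $(a+t)\int\log\frac{a+p}{a+t}\,d\nu_h$.

To reduce the bias, we combine several truncation levels. Choose an order $D\in\{1,\dots,n-1\}$, which may depend on $c$ and $\kappa$, and let $N=\lfloor(n-1)/D\rfloor$. With $U_{D-1}$ the Chebyshev polynomial of the second kind, define

$$\Phi(v)=\frac{v\,U_{D-1}(\sqrt v)^2}{D^2}=\sum_{l=1}^D\beta_lv^l,\qquad \hat\Psi=\sum_{l=1}^D\beta_l\hat\Psi_{lN},\qquad \varepsilon=\frac{3}{(D^2+2)N}.$$

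Set $\zeta=0$ if $D=1$, and $\zeta=200^{D-1}(\kappa+\sqrt\kappa/n)$ otherwise. Our bound is

$$L(h)=\Big[\sup_{a\ge2\varepsilon+4\sigma,\ t\in[0,1]}\big\{t+\hat\Psi(a,t)-(a+t+2\varepsilon)c\big\}-6\sigma-\zeta\Big]_+ .\tag{4}$$

Any feasible pair $(a,t)$ gives a value at most $L(h)$, so approximate optimization preserves validity.

**Theorem 1 (Oracle-matching bound for RLVR).** *Let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h$ with $Q(h)>0$ satisfies*

$$\mathcal R(h)\ \ge\ L(h)\ \ge\ \Lambda_c(\nu_h)-5\varepsilon c-(10+4c)\sigma-2\zeta .\tag{5}$$

*(a) For $D=1$, the amount subtracted from the oracle is $\dfrac{5c}{n-1}+(10+4c)\sqrt{\dfrac\kappa n}$.*

*(b) Let $Y=c/(\sqrt\kappa+n\kappa)$ and $D=\min\{n-1,\,1+\lfloor\frac1{11}\log\max(Y,1)\rfloor\}$. If $c\le1$, the amount subtracted is at most $K\rho$, where*

$$\rho=\sqrt{\frac\kappa n}+\frac{c}{n\min\{n,\ \log(e+Y)\}}.\tag{6}$$

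The proof is in Appendix A.

**Remark 1 (Error decomposition).** The extrinsic penalty is now that of the oracle. By (3), it never exceeds the term $\sqrt{c/2}$ in (1), and it shrinks with the variance of the true pass rates. For a trained model at fixed confidence, the intrinsic penalty has two parts. The first is the Monte Carlo error $O(1/\sqrt{mn})$, which does not involve the description length. The second is at most linear in $c$. For fixed $c$ and $n$, it tends to $O(c/n^2)$ as $m\to\infty$, in place of $\sqrt{c/(2n)}$.

### 3.2 Extensions of Theorem 1

**Bounded rewards.** Rescale the reward to $[0,1]$, and replace each $r_{ij}$ by $\mathbf 1\{u_{ij}\le r_{ij}\}$, where the $u_{ij}$ are independent uniform variables added to the evaluation noise. This changes neither $\nu_h$ nor $\mathcal R(h)$, so Theorem 1 applies.

**Multi-turn RLVR.** The proof uses only that prompts are i.i.d. and that rollouts are conditionally independent draws from the policy. It therefore covers both multi-turn settings of [1].

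**Comparison on every sample.** Let $\hat\nu_h$ be the empirical distribution of the per-prompt averages of the original rescaled rewards.

**Corollary 1.** *Let $L^+(h)$ be the larger of $\Lambda_c(\hat\nu_h)$ and the bound (4) computed with $\delta/2$ in place of $\delta$. Take the latter to be $0$ if $Q(h)=0$. With probability at least $1-\delta$, $\mathcal R(h)\ge L^+(h)$ for all $h\in\mathcal H$. On every sample, $L^+(h)$ exceeds the right side of (1) by at least $\sqrt{c/(2n)}$.*

## 4 Optimality of the Rollout Penalty

We now show that (6) cannot be improved and that existing bounds do not attain it. The proofs are in Appendix B.

**Black-box certificates.** Let $P$ be uniform on $J$ hypotheses. Let $Q$ be uniform on a *shortlist* of $J'\le J$ hypotheses, chosen after seeing the prompts. Thus

$$c=\frac{\log(2J/\delta)}m,\qquad \kappa=\frac{\log(16J'/\delta)}m.$$

A *black-box certificate* is a function $\ell$ of the $m\times n$ binary reward table of a hypothesis. It may depend on $m,n,J,J'$ and $\delta$. It is *valid* if, for every RLVR problem and shortlisting rule, with probability at least $1-\delta$ all shortlisted $h$ satisfy $\ell(h)\le\mathcal R(h)$. The bound (4) is such a certificate.

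**Theorem 2 (Minimax lower bound).** *Suppose $\delta\le1/20$, $5/m\le c\le1$, $\kappa\le1$ and $2\le n\le m/5120$. For every valid black-box certificate $\ell$, there are a problem and a shortlisting rule such that, with probability greater than $\delta$, some shortlisted $h$ has*

$$\ell(h)\le\Lambda_c(\nu_h)-\rho/K.$$

The case $J'=1$ is a trained model. The case $J'=J$ allows the hypothesis to be chosen after the evaluation rollouts are seen, and there $\rho\asymp\sqrt{c/n}$. So the intrinsic term of (1) has the right order for a learner that can overfit the evaluation noise, and (6) gives the right order for every smaller amount of selection.

**Bounds based on per-prompt averages.** Call $\ell:[0,1]^m\to\mathbb R$ a *single-level bound* if the following holds. For any $J$ hypotheses whose $[0,1]$-valued rewards are determined by the prompt, with probability at least $1-\delta$, applying $\ell$ to the $m$ rewards of each $h$ gives at most $\mathcal R(h)$. Examples are (1) and the compression forms of the kl [6], empirical Bernstein [7] and betting [3, 4] bounds.

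**Proposition 1.** *Let $\delta\le1/2$, let $\ell$ be a single-level bound, and put $c'=\min\{c,1/(32n)\}$. If $h$ has pass rate $1/2$ on every prompt, then with probability at least $1-2e^{-mc'/3}$,*

$$\ell(k_1/n,\dots,k_m/n)\le\Lambda_c(\nu_h)\exp\big(-\sqrt{c'/(32n)}\big).$$

Here $\Lambda_c(\nu_h)=e^{-c}/2$, so for $c\le1$ the shortfall is at least of order $\min\{\sqrt{c/n},1/n\}$. For a trained model with fixed $n$ and $\delta$, and $1\ll C\ll m$, the ratio of $\rho$ to this quantity tends to zero. For fixed $c$ and $m\to\infty$, the dependence on $n$ improves from $1/n$ to $1/n^2$.

## 5 The Penalty for Billion-Parameter LLMs

The table evaluates the two intrinsic penalties at the dataset sizes and description lengths reported in [1]. It uses $n=64$, $\delta=0.05$ and $Q(h)=1$. These are values of the full-data formulas in percentage points; we ran no new experiments.

| Domain | $m$ | $C$ (bits) | Intrinsic term of (1) | Theorem 1(a) |
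|---|---|---|---|---|
| Mathematics | 456,285 | 7,726 | 0.96 | 0.54 |
| Programming | 504,885 | 3,426 | 0.61 | 0.46 |
| General knowledge | 438,908 | 3,710 | 0.68 | 0.50 |
| Text-to-SQL | 2,544,390 | 7,987 | 0.41 | 0.21 |

Our penalty is subtracted from the oracle bound, whereas that of (1) is subtracted from a Hoeffding bound.

## 6 Discussion

**The role of repeated rollouts.** In (1), extra rollouts only average out noise. In (4), they also reveal higher moments of the pass rates. By (3) and Theorem 1(a), two rollouts already remove the within-prompt variance from the $\sqrt c$ term of a trained model.

**Limitations and future directions.** Our constants are not optimized. At the scale of Section 5, part (b) selects $D=1$, and $\Lambda_c(\hat\nu_h)$ can be the larger term in Corollary 1. The gain over betting on averages is thus a gain in rate. Theorem 2 concerns black-box certificates with a data-independent $P$, so it does not restrict methods that use held-out prompts or model internals. We also leave open the optimal rate when only a subsample of prompts is evaluated.

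## 7 Related Work

**Generalization bounds for LLMs.** Compression and PAC-Bayes bounds have been developed for pre-training [8], RLVR [1] and LLM judges [9]. We take the sampling model and the extrinsic–intrinsic decomposition from [1]. The observation that fresh Monte Carlo noise needs no complexity penalty goes back to Langford and Caruana [2].

**Betting bounds.** The functional $\Lambda_c$ inverts the $\mathrm{KL}_{\inf}$ statistic of Honda and Takemura [10]. It has a large-deviation optimality property for noiseless data [11], and Jang et al. [3] derived a PAC-Bayes form. Van Parys [12] treats noisy data asymptotically, with one error exponent for both sources of randomness, which corresponds to $Q=P$. Our Lemma 1 is a maximal inequality of the demimartingale type used in [4, 13].

**Pass@$k$ and binomial mixtures.** Tajwar et al. [14] use the expansion of $\log p$ in pass@$k$ terms as a training objective. Polynomial approximation with moment-matching lower bounds is a standard method for functional estimation [15, 16], and has been applied to binomial mixtures [17]. The closest result is that of Zhang, Wen and Chen [18], who find that $\min\{n^2,n\log m\}$ is the limit for extrapolating pass@$k$. The same two obstructions appear in (6). Ye [19] constructs confidence intervals for linear functionals of $\nu_h$. Our target is nonlinear, and the factor $c$ in (6) comes from approximating between two bets instead of in the uniform norm.

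## 8 Conclusion

We gave a generalization bound for RLVR that recovers the oracle betting bound from the empirical pass@$k$ curve. It improves both penalties of [1], and its rollout penalty is minimax optimal up to a universal constant.

## References

[1] Y. Zhu, R. Alur, D. Kang. Non-vacuous generalization bounds for reinforcement learning with verifiable rewards. arXiv:2607.14506, 2026.

[2] J. Langford, R. Caruana. (Not) bounding the true error. NeurIPS, 2001.

[3] K. Jang, K.-S. Jun, I. Kuzborskij, F. Orabona. Tighter PAC-Bayes bounds through coin-betting. COLT, 2023.

[4] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[5] M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

[6] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[7] I. Tolstikhin, Y. Seldin. PAC-Bayes-empirical-Bernstein inequality. NeurIPS, 2013.

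[8] S. Lotfi et al. Non-vacuous generalization bounds for large language models. ICML, 2024.

[9] T. A. Lamb, P. H. S. Torr, T. G. J. Rudner. Tight PAC-Bayes generalisation guarantees for large language model judges. arXiv:2611.20818, 2026.

[10] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[11] B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: distributionally robust optimization is optimal. Management Science, 2021.

[12] B. Van Parys. Efficient data-driven optimization with noisy data. arXiv:2102.04363.

[13] C. M. Newman, A. L. Wright. Associated random variables and martingale inequalities. Z. Wahrsch. Verw. Gebiete, 1982.

[14] F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.

[15] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

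[16] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inf. Theory, 2015.

[17] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[18] J. Zhang, X. Wen, Y. Chen. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876, 2026.

[19] K. Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] S. J. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

## Appendix A. Proofs of the Generalization Bounds

### A.1 Notation

For a distribution $\nu$ on $[0,1]$, $a>0$ and $t>-a$, we use the following quantities.

| Symbol | Definition |
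|---|---|
| $\psi_{a,t}(p)$ | $(a+t)\log\frac{a+p}{a+t}$ |
| $\Psi(a,t)$ | $\int\psi_{a,t}\,d\nu$ |
| $G(a)$ | $\exp\int\log(a+p)\,d\nu$ |
| $H(a)$ | $\int(a+p)^{-1}d\nu$ |
| $W(a,t)$ | $\int\frac{(t-p)_+^2}{2(a+t)(a+p)}\,d\nu$ |
| $\nabla f(k)$ | $f(k+1)-f(k)$ |

Note that $W$ is nonincreasing in $a$. Differentiating in $p$ shows that

$$\psi_{a,t}(p)=p-t-\int_t^p\frac{y-t}{a+y}\,dy.\tag{7}$$

### A.2 Auxiliary Lemmas

**Lemma 1 (Maximal inequality).** *Let $Z_1,\dots,Z_m$ be independent with values in $I\subseteq\mathbb R$. Let $\mathcal F$ be a countable family of bounded nondecreasing functions on $I$, any two of which have a monotone difference. For all real $\theta$ and $x>0$,*

$$\mathbb P\Big[\exists f\in\mathcal F:\ \sum_i\big(\theta f(Z_i)-\log\mathbb Ee^{\theta f(Z_i)}\big)>x\Big]\le e^{-x}.$$

*Proof.* It suffices to treat a finite family $\phi_1,\phi_2,\dots$, ordered so that each $\phi_j-\phi_{j-1}$ is nondecreasing. Let $\theta\ge0$. Let $A_j$ be the event that the inequality holds for one of the first $j$ functions, with $A_0=\emptyset$. Each $A_j$ is increasing in every $Z_i$.

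Let $\mathbb P_j$ be the product measure with density proportional to $\exp(\theta\sum_i\phi_j(Z_i))$ with respect to $\mathbb P$. Each marginal of $\mathbb P_j$ has a nondecreasing likelihood ratio to that of $\mathbb P_{j-1}$, and so dominates it stochastically. Hence $\mathbb P_j(A_{j-1})\ge\mathbb P_{j-1}(A_{j-1})$. On $A_j\setminus A_{j-1}$, the density of $\mathbb P_j$ exceeds $e^x$. Therefore

$$\mathbb P_j(A_j)\ge\mathbb P_{j-1}(A_{j-1})+e^x\,\mathbb P(A_j\setminus A_{j-1}).$$

Summing over $j$ gives $1\ge e^x\,\mathbb P(\bigcup_jA_j)$. For $\theta<0$, the events are decreasing and the stochastic order is reversed, so the same inequalities hold. ∎

We apply Lemma 1 to families that are continuous in $a$, where it suffices to consider rational $a$.

**Lemma 2 (The oracle).** *Let $c>0$ and write $b=a+t$.*

1. *$0\le\Lambda_c(\nu)=\sup_{a>0,\,t>-a}\{t+\Psi(a,t)-bc\}$.*
2. *$\partial_a\Psi(a,t)=\Psi(a,t)/b+bH(a)-1\ge W(a,t)$.*
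3. *For every $a_0>0$ there are $a\ge a_0$ and $t\in(-a,1]$ such that $t\ge\Lambda_c(\nu)-ca_0$, $\Psi(a,t)=bc$, $bH(a)\le1$ and $W(a,t)\le c$.*
4. *Inequality (3) holds.*

*Proof.* Let $\phi(a)=e^{-c}G(a)-a$, extended by continuity to $a=0$. Then $\Lambda_c(\nu)=\sup\phi\ge\phi(0)\ge0$.

*Part 1.* The objective equals $b-a+b\log(G(a)/b)-bc$. Its maximum over $b>0$ is attained at $b=e^{-c}G(a)$ and equals $\phi(a)$.

*Part 2.* With $z=(a+p)/b$, we have $\partial_a\psi_{a,t}(p)=\log z+1/z-1\ge0$. For $z\le1$, this exceeds $(1-z)^2/(2z)$ by $\log z+(1/z-z)/2\ge0$. Now integrate against $\nu$.

*Part 3.* The function $\phi$ is concave, because geometric means are concave. It tends to $-\infty$, so it has a maximizer $a^*\ge0$. The geometric mean is at least the harmonic mean, so

$$\phi'(a)=e^{-c}G(a)H(a)-1\ge e^{-c}-1\ge-c.$$

Take $a=\max(a^*,a_0)$ and $t=\phi(a)\le1$. Then $t\ge\Lambda_c(\nu)-ca_0$. Also $b=e^{-c}G(a)$, which gives $\Psi(a,t)=bc$. The inequality $\phi'(a)\le0$ gives $bH(a)\le1$, and part 2 then gives $W(a,t)\le c$.

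*Part 4.* By (7), $\psi_{a,\bar p}(p)\ge p-\bar p-(p-\bar p)^2/(2a)$. Take $t=\bar p$ in part 1 and optimize over $a$ to get the variance bound.

For the other bound, we may assume $r=\bar p-\sqrt{c/2}\ge0$. Put $\lambda=\sqrt{8c}$ and $a=1/(e^\lambda-1)$. Concavity of the logarithm gives $G(a)\ge ae^{\lambda\bar p}$. Hoeffding's lemma gives

$$e^{\lambda\bar p-c}=e^{\lambda r+\lambda^2/8}\ge1+r(e^\lambda-1).$$

Hence $\phi(a)\ge r$. ∎

**Lemma 3 (A polynomial between two bets).** *Condition on the prompts and let $\nu=\nu_h$. For all $a>0$ and $t\in[0,1]$,*

$$\Psi(a,t)\le\mathbb E\hat\Psi(a,t)\le\Psi(a+\varepsilon,t).$$

*Moreover, $\sum_l\beta_l=1$ and $\sum_l|\beta_l|\le6^{D-1}/D^2$.*

*Proof.* We have $\sum_l\beta_l=\Phi(1)=1$. By the recurrence $U_{j+1}=2xU_j-U_{j-1}$, the absolute coefficients of $U_j$ sum to at most $(1+\sqrt2)^j$. Since $(1+\sqrt2)^2<6$, the bound on $\sum_l|\beta_l|$ follows.

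We next show that

$$D^2\csc^2(D\varphi)-\csc^2\varphi\ge(D^2-1)/3\qquad(0<\varphi\le\pi/2).$$

The left side equals $\sum_{l=1}^{D-1}\csc^2(\varphi+l\pi/D)$. On $|\varphi|<\pi/D$ this sum is even and convex, with value $(D^2-1)/3$ at zero. For $\varphi\ge\pi/D$ we have $\sin\varphi\ge2/D$, so the left side is at least $3D^2/4$.

Put $v=\cos^2\varphi$, so that $\Phi(v)=v\sin^2(D\varphi)/(D^2\sin^2\varphi)$. The inequality becomes

$$0\le\Phi(v)\le\Big[1+\frac{D^2+2}{3}\Big(\frac1v-1\Big)\Big]^{-1}.\tag{8}$$

For $y\in[0,1]$, let $\omega=\gamma(1-y)$. Since $1/\omega=1+(a+y)/(1-y)$,

$$\omega^N\le\frac1{1+N(a+y)}.\tag{9}$$

Together, (8) and (9) give $0\le\Phi(\omega^N)\le\varepsilon/(a+\varepsilon+y)$. Equivalently,

$$\frac1{a+\varepsilon+y}\le S(y):=\frac{1-\Phi(\omega^N)}{a+y}\le\frac1{a+y}.$$

Now $\mathbb E\hat\Psi_d=\int q_d\,d\nu$, where $q_d(p)$ is obtained from $\hat\Psi_d$ by replacing each $\hat F_j$ with $(1-p)^j$. We have $q_d(t)=0$, and summing a geometric series gives

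$$q_d'(y)=(a+t)\frac{1-\omega^d}{a+y}+\omega^d=1-(y-t)\frac{1-\omega^d}{a+y}.$$

Thus

$$\sum_l\beta_lq_{lN}(p)=p-t-\int_t^p(y-t)S(y)\,dy.$$

The integral is nondecreasing in $S$, whether $p>t$ or $p<t$. By (7), this polynomial lies between $\psi_{a,t}$ and $\psi_{a+\varepsilon,t}$ on $[0,1]$. ∎

**Lemma 4 (Fluctuation of one prompt).** *Let $V:\{0,\dots,n\}\to\mathbb R$, and suppose $s=n\nabla V$ is nonincreasing and satisfies*

$$0\le s(k)\le\min\Big\{\frac1a,\frac n{k+1}\Big\},\qquad \mathbb E_{\mathrm{Bin}(n-1,y)}\,s\le\frac1{a+y}\quad\text{for all }y\in[0,1].$$

*Then for $k\sim\mathrm{Bin}(n,p)$ and $|\theta|\le na/8$,*

$$\log\mathbb Ee^{\theta(V(k)-\mathbb EV(k))}\le\frac{2\theta^2}{n(a+p)}.$$

*Proof.* We may assume $0<p<1$. Put $f=\theta V$, so that $|\nabla f|\le1/8$. Define

$$\bar e(k)=(1-p)e^{f(k)}+pe^{f(k+1)},\qquad p_u=\frac{pe^u}{1-p+pe^u}.$$

Write $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. If the other $n-1$ rollouts contain $k$ successes, the entropy of $e^f$ in the remaining rollout is

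$$\bar e(k)\int_0^{\nabla f(k)}u\,p_u(1-p_u)\,du\ \le\ \tfrac12e^{1/8}p\,\bar e(k)\,\nabla f(k)^2.$$

Entropy is at most the sum of the expected coordinatewise entropies [20, Chapter 4]. Hence

$$\frac{\mathrm{Ent}(e^f)}{\mathbb Ee^f}\le\frac{e^{1/8}\theta^2}{2n}\,p\,\tilde{\mathbb E}s^2,$$

where $\tilde{\mathbb E}$ refers to $\mathrm{Bin}(n-1,p)$ reweighted by $\bar e$.

Since $\bar e(k)e^{k/8}$ is nondecreasing, the reweighted law stochastically dominates $\mathrm{Bin}(n-1,p_{-1/8})$. It therefore dominates $\mathrm{Bin}(n-1,y)$ with $y=pe^{-1/8}$. As $s^2$ is nonincreasing,

$$\tilde{\mathbb E}s^2\le\mathbb E_{\mathrm{Bin}(n-1,y)}s^2\le\min\Big\{\frac1{a(a+y)},\frac2{y^2}\Big\}\le\frac{1+\sqrt3}{y(a+y)}.$$

The second entry of the minimum uses $\mathbb E\frac1{(k+1)(k+2)}\le\frac1{n(n+1)y^2}$. The last step uses $\min\{x,2+2/x\}\le1+\sqrt3$ with $x=y/a$.

Because $e^{3/8}(1+\sqrt3)<4$, we obtain $\mathrm{Ent}(e^f)/\mathbb Ee^f\le2\theta^2/(n(a+p))$. The left side equals $\theta^2\frac{d}{d\theta}\big(\theta^{-1}\log\mathbb Ee^{\theta V}\big)$. Dividing by $\theta^2$ and integrating from zero (Herbst's argument) proves the lemma. ∎

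### A.3 Proof of Theorem 1

**The extrinsic error.** Let $Z_i\in[0,1]$ be i.i.d. with mean $R$. Apply Lemma 1 with $\theta=1$ to the functions $z\mapsto\log(a+z)$. With probability at least $1-e^{-mc}$, every $a>0$ satisfies

$$\sum_i\log\frac{a+Z_i}{a+R}\le mc.$$

This is (2). Take $Z_i=p_i$ and sum over $h$. With probability at least $1-\delta/2$,

$$\mathcal R(h)\ge\Lambda_{c(h)}(\nu_h)\quad\text{for all }h.\tag{10}$$

Now condition on the prompts and on $Q$. Fix $h$, and write $\nu=\nu_h$ and $a'=a+2\varepsilon$. We will show that, with probability at least $1-8e^{-m\kappa}$, all $a\ge4\sigma$ and $t\in[0,1]$ satisfy

$$|\hat\Psi(a,t)-\mathbb E\hat\Psi(a,t)|\le\sigma\big(3+tH(a)\big)+\varepsilon W(a',t)+\zeta.\tag{11}$$

**The intrinsic error of $\hat\Psi_N$.** Up to a nonrandom term,

$$\hat\Psi_N(a,t)=\frac1m\sum_i\big(T_a(k_i)+tV_a(k_i)\big),\qquad V_a=-\sum_{j=1}^N\frac{\gamma^jf_j}{j},\quad T_a=aV_a-\frac{\gamma^Nf_{N+1}}{N+1}.$$

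For $0\le j,k\le n-1$, let $g_j(k)=\binom{n-1-k}{j}/\binom{n-1}{j}$. These numbers lie in $[0,1]$ and are nonincreasing in both $j$ and $k$. They satisfy

$$\nabla f_j=-\frac jng_{j-1},\qquad\sum_{j=0}^{n-1}g_j(k)=\frac n{k+1},\qquad\mathbb E_{\mathrm{Bin}(n-1,y)}\,g_j=(1-y)^j.$$

Using $a\gamma^j=\gamma^{j-1}-\gamma^j$, we find

$$n\nabla V_a=\sum_{j=1}^N\gamma^jg_{j-1},\qquad n\nabla T_a=1-\sum_{j=1}^N\gamma^j(g_{j-1}-g_j)\in[0,1].$$

Both increments are nonnegative and monotone in $a$. Lemma 1 therefore applies to each family, and we use it with $x=m\kappa$.

Changing one rollout changes $T_a$ by at most $1/n$. By the bounded differences inequality [20, Chapter 6], its centered log-moment generating function is at most $\theta^2/(8n)$. Taking $\theta=\pm2n\sigma$ bounds the deviation of $\frac1m\sum_iT_a(k_i)$ by $\sigma/2+\sigma/4\le\sigma$, for all $a$.

The function $V_a$ satisfies the hypotheses of Lemma 4. Taking $\theta=\pm n\sigma/2$ bounds the deviation of $\frac1m\sum_iV_a(k_i)$ by $\sigma(2+H(a))$, for all $a\ge4\sigma$. Thus, except with probability $4e^{-m\kappa}$,

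$$|\hat\Psi_N-\mathbb E\hat\Psi_N|\le\sigma\big(3+tH(a)\big).$$

This proves (11) when $D=1$.

**The intrinsic error of the correction.** Let $D\ge2$ and $B=6^{D-1}$. Note that $N+1\ge n/D$ and $2/D^2\le N\varepsilon\le1/2$.

Let $\hat\pi_k$ be the fraction of prompts with exactly $k$ successes, and let $\pi_k=\mathbb E\hat\pi_k$. By Bernstein's inequality [20, Chapter 2],

$$|\hat\pi_k-\pi_k|\le\sqrt{2\pi_k(k+1)\kappa}+(k+1)\kappa\quad\text{for all }k,$$

except with probability $\sum_k2e^{-(k+1)m\kappa}\le4e^{-m\kappa}$.

For $j>N$ we have $f_j(k)\le f_{N+1}(k)\le(1-1/D)^k$, so $\sum_k(k+1)f_{N+1}(k)\le D^2$. The Cauchy–Schwarz inequality then gives

$$\max_{j>N}|\hat F_j-F_j|\le D\sqrt{2\kappa F_{N+1}}+D^2\kappa.$$

For $N<d\le DN$, the difference $\hat\Psi_d-\hat\Psi_N$ involves only the $\hat F_j$ with $j>N$. Since $a\sum_{j=N+1}^d\gamma^j+\gamma^d=\gamma^N$, their absolute coefficients sum to at most

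$$\gamma^N\,\frac{2+t(d-N)}{N+1}\le D\gamma^N(t+2/n).$$

By the coefficient bounds in Lemma 3, $\hat\Psi-\hat\Psi_N=\sum_l\beta_l(\hat\Psi_{lN}-\hat\Psi_N)$ deviates from its mean by at most

$$B\gamma^N(t+2/n)\big(\sqrt{2\kappa F_{N+1}}+D\kappa\big).\tag{12}$$

To bound $F_{N+1}$, we use

$$p(1-p)^{(N+1)/2}\le\frac Dn,\qquad \gamma^N\le\frac2{a'+t},\qquad(\gamma(1-p))^N\le\frac1{N(a'+p)}.$$

The first follows from $1-p\le e^{-p}$, the second from $a'+t\le a+2$, and the third from (9) and $2N\varepsilon\le1$. Since $t\le p+(t-p)_+$, the triangle inequality in $L^2(\nu)$ yields

$$\gamma^Nt\sqrt{F_{N+1}}\le D/n+2\sqrt{W(a',t)/N}.$$

Hence (12) is at most

$$\frac{B(D+2)\sqrt{2\kappa}}n+2B\sqrt{\frac{2\kappa W(a',t)}N}+2BD\kappa.$$

The middle term is at most $\varepsilon W(a',t)+2B^2\kappa/(N\varepsilon)\le\varepsilon W(a',t)+B^2D^2\kappa$. Since $BD\le12^{D-1}$, the terms other than $\varepsilon W(a',t)$ sum to at most $\zeta$. This proves (11).

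**Combining the estimates.** Since $8e^{-m\kappa}=\delta Q(h)/2$, with probability at least $1-\delta$ both (10) and (11) hold for all $h$ with $Q(h)>0$. We work on this event.

*Validity.* Fix $a\ge2\varepsilon+4\sigma$ and $t\in[0,1]$. Lemma 2(2) gives $\Psi(a+\varepsilon,t)+\varepsilon W(a',t)\le\Psi(a',t)$. Also $H(a)\le2H(a')$, because $a'\le2a$. By Lemma 3 and (11),

$$\begin{aligned}\hat\Psi(a,t)&\le\Psi(a',t)+2\sigma(a'+t)H(a')+3\sigma+\zeta\\&\le\Psi(a'+3\sigma,\,t-3\sigma)+3\sigma+\zeta.\end{aligned}$$

The second step uses $y\le\log(1+3y/2)$ for $y=2\sigma/(a'+p)\in[0,1/2]$. Lemma 2(1), at the pair $(a'+3\sigma,t-3\sigma)$, now gives

$$t+\hat\Psi(a,t)-(a'+t)c\le\Lambda_c(\nu)+6\sigma+\zeta.$$

Therefore $L(h)\le\Lambda_c(\nu)\le\mathcal R(h)$.

*Tightness.* Take $(a,t)$ from Lemma 2(3) with $a_0=2\varepsilon+4\sigma$. If $t<0$, then $L(h)\ge0>\Lambda_c(\nu)-ca_0$, which suffices. Otherwise $(a,t)$ is feasible, $tH(a)\le1$, and $W(a',t)\le c$. Lemma 3 and (11) give

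$$\hat\Psi(a,t)\ge(a+t)c-4\sigma-\varepsilon c-\zeta.$$

Hence $L(h)\ge t-3\varepsilon c-10\sigma-2\zeta$, and $t\ge\Lambda_c(\nu)-ca_0$ yields (5).

*The rates.* For $D=1$ we have $\varepsilon=1/(n-1)$ and $\zeta=0$, which is (a). In (b), $D\asymp\min\{n,\log(e+Y)\}$, and $N\ge n/(2D)$ gives $\varepsilon\le6/(nD)$. If $D\ge2$, then $Y\ge e^{11}$ and $200^{D-1}\le\sqrt Y$. Thus

$$\zeta\le\frac{c}{n\sqrt Y}\lesssim\frac{c}{n\log(e+Y)}.\qquad∎$$

### A.4 Proof of Corollary 1

For each $h$, the per-prompt averages are i.i.d. in $[0,1]$ with mean $\mathcal R(h)$. By (2) and a union bound, $\Lambda_c(\hat\nu_h)\le\mathcal R(h)$ for all $h$, except with probability $\delta/2$. Theorem 1 uses the remaining $\delta/2$. Finally, (3) gives $\Lambda_c(\hat\nu_h)\ge\hat R(h)-\sqrt{c/2}$ on every sample. ∎

## Appendix B. Proofs of the Lower Bounds

We repeatedly use the following consequence of the Cauchy–Schwarz inequality:

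$$\mathbb P_0(A)^2\le\big(1+\chi^2(\mathbb P_0\|\mathbb P_1)\big)\,\mathbb P_1(A).\tag{13}$$

### B.1 Proof of Theorem 2

For a finitely supported law $\mu$ on $[0,1]$, define the *$\mu$-problem* as follows. A prompt is a vector in $[0,1]^J$ with independent $\mu$-distributed coordinates. Hypothesis $h$ emits one of two tokens reserved for it, and the accepted token has probability equal to coordinate $h$ of the prompt. Different hypotheses use disjoint coordinates of the Gumbel noise, so their pass rates and reward tables are independent. Every population reward equals the mean of $\mu$.

**Reduction to two priors.** Let $\mu$ have mean $R$. Let $\Pi_0,\Pi_1$ be laws of the pass-rate vector $\mathbf p\in[0,1]^m$, and let $\mathbb T_0,\mathbb T_1$ be the induced laws of the reward table. Write $\nu_{\mathbf p}$ for the empirical distribution of $\mathbf p$. Suppose that, for some $s>0$:

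- **(H1)** $d\Pi_0/d\mu^{\otimes m}\le e^{mc-5}$ with $\Pi_0$-probability at least $7/8$.
- **(H2)** $1+\chi^2(\mathbb T_0\|\mathbb T_1)\le e^{m\kappa/32}$.
- **(H3)** $\Pi_1[\Lambda_c(\nu_{\mathbf p})<R+s]\le e^{-m\kappa}$.
- **(H4)** In some problem, one can shortlist $J'$ hypotheses with independent pass rates and tables, each having a pass-rate law at least $\frac56\Pi_1$ as a measure.

Condition (H4) is automatic if $\Pi_1$ is an i.i.d. law. We claim that these conditions force a shortfall of at least $s$ with probability greater than $\delta$.

Let $E=\{\mathbf p:\mathbb P[\ell>R\mid\mathbf p]>1/4\}$. In the $\mu$-problem, shortlist a hypothesis whose vector lies in $E$ whenever one exists. Validity gives

$$\tfrac14\big(1-e^{-J\mu^{\otimes m}(E)}\big)\le\delta,\qquad\text{so}\qquad\mu^{\otimes m}(E)\le5\delta/J=10e^{-mc}.$$

By (H1), $\Pi_0(E)\le1/8+10e^{-5}<1/4$. Hence $\mathbb T_0[\ell\le R]\ge1/2$.

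By (13), (H2) and (H3), a hypothesis with $\mathbf p\sim\Pi_1$ has $\ell\le\Lambda_c(\nu_{\mathbf p})-s$ with probability at least

$$\tfrac14e^{-m\kappa/32}-e^{-m\kappa}\ge\tfrac15e^{-m\kappa/32},$$

where we used $m\kappa\ge\log320>5$. By (H4), this happens for some shortlisted hypothesis with probability at least

$$1-\exp\big(-\tfrac16J'e^{-m\kappa/32}\big)\ge1-\exp\big(-\tfrac16(\delta/16)^{1/32}\big)\ge1-e^{-2\delta}>\delta.$$

This proves the claim. It remains to give one construction for each term of $\rho$ and use the one with larger $s$.

**The Monte Carlo term.** Let all pass rates equal $1/2$ under $\Pi_0$, and $1/2+\sigma/16$ under $\Pi_1$. Let $\mu$ put mass $e^{-c+5/m}$ at $1/2$ and the rest at $0$. Then (H1) and (H4) hold. The $\chi^2$-divergence of one rollout is at most $\sigma^2/32$, which gives (H2). Under $\Pi_1$,

$$\Lambda_c(\nu_{\mathbf p})-R=e^{-c}\Big(\frac\sigma{16}-\frac{e^{5/m}-1}2\Big)\ge e^{-c}\Big(\frac\sigma{16}-\frac5m\Big)\ge\frac\sigma{32e},$$

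because $\sigma\ge\sqrt{5/(mn)}\ge160/m$. So (H3) holds with $s=\sigma/(32e)$.

Let $Y_0$ be a large universal constant. If $Y\le Y_0$, this construction already proves the theorem. Indeed, if $n\kappa\le1$, then $c/n=Y(\sqrt\kappa/n+\kappa)\le2Y_0\sigma$. If $n\kappa>1$, then $c/n\le\sigma$. In both cases $\rho\lesssim\sigma$. From now on, assume $Y>Y_0$.

**Two laws with matching moments.** For the rest of this proof, set

$$D=\min\{n+1,\lceil2\log(e+2Y)\rceil\},\qquad u=\frac D{16n},\qquad z=2^{-1/D}.$$

For $b\in\{0,1\}$, let $\alpha_b$ be the law of $p=\frac u4|1-ze^{\mathrm i\varphi}|^2$, where $\varphi$ is uniform on $\{(2l+b)\pi/D:0\le l<D\}$. Since $1-z\ge1/(2D)$, both laws are supported in $[u/(16D^2),u]$. Their moments of order less than $D$ agree, because $p^j$ is a trigonometric polynomial of degree $j$ in $\varphi$.

The product of $1-ze^{\mathrm i\varphi}$ over the two grids equals $1-z^D=1/2$ and $1+z^D=3/2$, respectively. The Poisson kernel $(1-z^2)/|1-ze^{\mathrm i\varphi}|^2$ has average $\sum_{j\in\mathbb Z}z^{|j|D}=3$ over the first grid, and $1-z^2\ge3/(4D)$. Therefore

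$$\int\log p\,d(\alpha_1-\alpha_0)=\frac{2\log3}D,\qquad\int\frac{d\alpha_0}p=\frac{12}{u(1-z^2)}\le\frac{16D}u=256n.\tag{14}$$

For $w\le1/2$, let $\lambda_b$ equal $\alpha_b$ with probability $w$ and the point $u$ otherwise. Let $B_p$ be the law of $n$ rollouts at pass rate $p$, and let $B_\lambda=\int B_p\,d\lambda$. We have $B_{\lambda_1}\ge B_u/2$ and

$$\sum_y\frac{B_p(y)B_{p'}(y)}{B_u(y)}=\Big(1+\frac{(u-p)(u-p')}{u(1-u)}\Big)^n.$$

Expanding the power and using the matching moments gives

$$\chi^2(B_{\lambda_0}\|B_{\lambda_1})\le2w^2\sum_{j=D}^n\binom nj\frac{\big(\int(u-p)^jd(\alpha_0-\alpha_1)\big)^2}{(u(1-u))^j}\le2w^2\sum_{j=D}^n\Big(\frac{2enu}j\Big)^j.$$

The sum is empty if $D=n+1$. Otherwise $2enu/j\le e/8<1/e$ and $e^{-D}\le(2Y)^{-2}$. In both cases,

$$\chi^2(B_{\lambda_0}\|B_{\lambda_1})\le w^2/Y^2.\tag{15}$$

**The description-length term.** Under $\Pi_b$, choose a uniformly random set of $M$ prompts and give them i.i.d. pass rates from $\lambda_b$. Give all other prompts pass rate $1$. The parameters are as follows, where $\tau$ is an upper bound on all pass rates.

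| Case | $M$ | $w$ | $\tau$ |
|---|---|---|---|
| A: $n\kappa\ge\sqrt\kappa$ | $\lfloor mc/(256n)\rfloor$ | $1/2$ | $1$ |
| B: $n\kappa<\sqrt\kappa$ | $m$ | $c/(16D)$ | $u$ |

Let $\nu_b$ be the law of one coordinate under $\Pi_b$. From (14) and $c\ge Yn\kappa$, for large $Y_0$ both cases satisfy

$$\int\frac{d\nu_0}p\le\frac{1+c}\tau,\qquad\frac{\tau Mw}m\asymp\frac cn,\qquad Mw\gtrsim\frac{Ym\kappa}D.\tag{16}$$

Define

$$\Gamma_b=m\int\log p\,d\nu_b,\qquad\Omega=\Gamma_1-\Gamma_0=\frac{2Mw\log3}D,\qquad R=\exp\Big(\frac{\Gamma_0+\Gamma_1}{2m}-c\Big).$$

Since all pass rates are at most $\tau$, we have $R\le\tau e^{-c}$. Jensen's inequality and (16) give $R\ge e^{-c}\tau/(1+c)\ge\tau/(2e)$. Also $R\int p^{-1}d\nu_0\le e^{-c}(1+c)\le1$. We may therefore let $\mu$ equal $(R/p)\,\nu_0(dp)$ on $(0,1]$, with its remaining mass at $0$. Its mean is $R$.

Under $\Pi_b$, the sum $\sum_i\log p_i$ has mean $\Gamma_b$. Up to a constant, it is a sum of $M$ i.i.d. terms $\log(p/u)$. Each is nonzero with probability at most $w$ and has absolute value at most $\log(16D^2)\lesssim D$. Bernstein's inequality gives

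$$\Pi_b\Big[\Big|\sum_i\log p_i-\Gamma_b\Big|>\frac\Omega4\Big]\le2\exp\Big(-\frac{Mw}{KD^4}\Big)\le e^{-m\kappa}.\tag{17}$$

The last step holds for large $Y_0$, by (16) and $D\lesssim\log Y$. We now check the four conditions.

*(H1).* In Case B, $\Pi_0=\nu_0^{\otimes m}$. Outside the event in (17),

$$\log\frac{d\Pi_0}{d\mu^{\otimes m}}=\sum_i\log\frac{p_i}R\le mc-\frac\Omega4.$$

By (16), $\Omega\gtrsim Y/D^2$, so $\Omega/4\ge5$ for large $Y_0$.

In Case A, $\Pi_b$ is $\nu_b^{\otimes m}$ conditioned on having exactly $M$ entries below $1$. The law $\mathrm{Bin}(m,M/m)$ has mode $M$ and variance at most $M$. By Chebyshev's inequality, the conditioning event therefore has probability at least $1/(7\sqrt M)$. So the log-density increases by at most $\log(7\sqrt M)$. Here $M\gtrsim Y$, which gives $\Omega\gtrsim M/\log M$. Hence $\Omega/4\ge5+\log(7\sqrt M)$ for large $Y_0$.

*(H2).* Revealing the chosen set of prompts cannot decrease the divergence. By (15),

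$$1+\chi^2(\mathbb T_0\|\mathbb T_1)\le\exp(Mw^2/Y^2).$$

In Case A, $c\le2Yn\kappa$. In Case B, $c\le2Y\sqrt\kappa$. In both cases the exponent is at most $m\kappa/32$.

*(H3).* Let $a\downarrow0$ in the definition of $\Lambda_c$. Under $\Pi_1$, outside the event in (17),

$$\Lambda_c(\nu_{\mathbf p})\ge\exp\Big(\frac1m\sum_i\log p_i-c\Big)\ge Re^{\Omega/(4m)}.$$

So (H3) holds with $s=R\Omega/(4m)$. By (16), $s\gtrsim c/(nD)$.

*(H4).* Only Case A needs an argument. In the $\nu_1$-problem, form $J'$ disjoint groups of $\lfloor J/J'\rfloor$ hypotheses. Since $J/J'=8e^{m(c-\kappa)}$ and $c\ge2\kappa$, each group has at least $e^{mc/2}$ members. From each group, shortlist the first member with exactly $M$ pass rates below $1$, or the first member if there is none. A suitable member exists with probability at least

$$1-\exp\big(-e^{mc/2}/(7\sqrt M)\big)\ge5/6,$$

because $M\le mc$ and $mc\ge Y_0$. Given that it exists, its vector has law $\Pi_1$.

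Since $D\asymp\min\{n,\log(e+Y)\}$, this construction gives the second term of $\rho$. ∎

### B.2 Proof of Proposition 1

Let $\pi$ be the law of $k/n$ for $k\sim\mathrm{Bin}(n,1/2)$, and define

$$\mu'(dy)=\Big(1-\frac{\sqrt{c'}}2\,\mathrm{sgn}\big(y-\tfrac12\big)\Big)\pi(dy).$$

By symmetry, $\mu'$ is a probability measure, and $1+\chi^2(\pi\|\mu')\le(1-c'/4)^{-1}\le e^{c'/3}$. Let $\mu$ equal $\mu'$ with probability $e^{c'-c}$ and the point $0$ otherwise.

A sum of $n$ independent random signs has expected absolute value at least $\sqrt{n/2}$ [21]. Thus $\int|y-\frac12|\,d\pi\ge1/\sqrt{8n}$, and the mean $R$ of $\mu$ satisfies

$$R\le\frac{e^{-c}}2\exp\Big(c'-\sqrt{\frac{c'}{8n}}\Big)\le\frac{e^{-c}}2\exp\Big(-\sqrt{\frac{c'}{32n}}\Big).$$

The second step uses $c'\le1/(32n)$.

Consider $J$ hypotheses whose rewards are the independent $\mu$-distributed coordinates of the prompt, and let $E=\{\ell>R\}$. Validity gives $1-(1-\mu^{\otimes m}(E))^J\le\delta$. Hence $\mu^{\otimes m}(E)\le2\delta/J=4e^{-mc}$, and so $(\mu')^{\otimes m}(E)\le4e^{-mc'}$. By (13),

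$$\pi^{\otimes m}(E)\le\big(e^{mc'/3}\cdot4e^{-mc'}\big)^{1/2}=2e^{-mc'/3}.$$

The averages $k_i/n$ of $h$ have joint law $\pi^{\otimes m}$, and $\Lambda_c(\nu_h)=e^{-c}/2$. This proves the proposition. ∎
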